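# Poisson-TV reconstruction at low counts: a dose threshold for local imaging systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much of a weak activity is recovered when the Poisson likelihood is penalized by the total variation (TV). We consider shift-invariant systems with finitely supported detector responses in dimension $d\ge2$, with isotropic or anisotropic TV. We first let the regularization parameter $\alpha$ tend to infinity, with an image side much larger than $\alpha$ and a mean count per voxel of order $1/\alpha$. For a single detector response, the reconstruction then converges to a hard thresholding of the true image. Activity below $1/(\kappa\alpha)$ is erased and activity above it is restored, where $\kappa$ is a TV-capacity of the response. We then fix $\alpha$ and study anisotropic denoising of a uniform source as the image grows. For $d\ge3$ and large $\alpha$, the mean reconstructed intensity jumps at a critical dose, from a small fraction of that dose to almost all of it. For $d=2$ and rational $\alpha$, the mean intensity of the largest minimizer is a continuous function of the dose.

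**Keywords** Image reconstruction · Poisson noise · Total variation · Low-count bias · Phase transition

## 1 Introduction

Emission imaging works with few photons, and yet the reconstructed intensities are read quantitatively. At low counts the maximum likelihood image [1] tends to concentrate on a few bright points [2, 3]. A common remedy is a total variation penalty [4–6], which is expected to spread these points into uniform regions.

Maxim, Feng, Banjak and Bretin [7] minimize the penalized likelihood by alternating MLEM steps with Poisson TV-denoising. A convergence rate for this iteration was recently obtained in [8]. In [7], the denoised version of an image $\tilde\lambda$ is computed from a dual field $\varphi$ and the sensitivity $s$ as

$$u=\frac{s\tilde\lambda}{s+\alpha\,\mathrm{div}\,\varphi}.\tag{1}$$

The analysis assumes $\alpha<s_{\min}/(2d)$, which keeps the denominator positive.

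Formula (1) shows that, in this range, a voxel without counts stays at zero. The penalty therefore spreads nothing. For very large $\alpha$, on the other hand, the denoised image is constant. We ask how the solution passes from one behaviour to the other, and how much activity it recovers on the way. To our knowledge this question has not been studied. It concerns the minimizers themselves, so the answer applies to every convergent algorithm.

### 1.1 Local systems with Poisson likelihood

Let $d\ge2$, $\Omega=\{1,\dots,N\}^d$ and $J=N^d$. A *local system* is given by a finite set $\Theta$, weights $\pi_\theta>0$ with sum one, and finitely supported probability vectors $k_\theta$ on $\mathbb Z^d$, called responses. Detectors are indexed by $i=(x,\theta)\in\mathbb Z^d\times\Theta$, and

$$(Tu)_i=\pi_\theta\langle k_i,u\rangle,\qquad k_i=k_\theta(\cdot-x).$$

The scalar product is taken over $\Omega$, and zero rows are discarded. The sensitivity $T^*\mathbf 1$ equals one. This class contains denoising ($T=I$), deconvolution, and an idealized time-of-flight tomograph with one response per direction. The data $y_i$ are independent Poisson variables with means $(T\lambda)_i$, where $\lambda\ge0$ is the true image.

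### 1.2 The regularized problem

We study the minimizers over $u\ge0$ of

$$F(u)=\sum_{x\in\Omega}u_x-\sum_iy_i\log(Tu)_i+\alpha\,TV(u),\qquad TV(u)=\sum_x|\nabla u(x)|,$$

with $0\log0=0$. Here $\nabla$ is the forward difference gradient, with differences across the boundary of $\Omega$ set to zero. The norm is Euclidean (*isotropic* TV, as in [7]) or $\ell^1$ (*anisotropic* TV). Minimizers exist but need not be unique. Differentiating $F(tu)$ at $t=1$ shows that each of them satisfies

$$\sum_xu_x+\alpha\,TV(u)=\sum_iy_i.\tag{2}$$

Distances and diameters refer to the sup-norm $\|\cdot\|$. Edges, neighbours and connectedness refer to the nearest-neighbour graph. We write $v(A)$ for the sum of $v$ over $A$ and $v_A$ for its mean. The letters $C,c$ denote positive constants which may change from line to line. We use the discrete Poincaré inequality on a box $B$ with sides at most $L$:

$$\sum_{x\in B}|v_x-v_B|\le CL\sum_{\text{edges }\{x,x'\}\subset B}|v_x-v_{x'}|.\tag{3}$$

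### 1.3 The dose threshold

A heuristic comparison indicates the answer. Take $T=I$ and a small constant dose $\lambda\equiv\mu$, and let $\kappa$ be the total variation of a unit spike. For large $\alpha$, the best image made of spikes costs about $1+\log(\kappa\alpha)$ per photon. The flat image costs $1+\log(1/\mu)$ per photon. The two costs cross at $\kappa\alpha\mu=1$, but the spikes carry only a fraction $1/(\kappa\alpha)$ of the activity.

We prove three results.

- **Theorem 2** (local systems, both total variations). When $1\ll\alpha\ll N$ and $\lambda$ is of order $1/\alpha$, the reconstruction is governed by an explicit pointwise response curve. For one detector response this curve is a hard threshold.
- **Theorem 9** (anisotropic denoising, uniform source, $d\ge3$). For every fixed large $\alpha$, the response is discontinuous in the limit $N\to\infty$. At a dose $\mu_c\approx1/(2d\alpha)$ it jumps by $(1-O(\alpha^{-1/2}))\mu_c$.
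- **Theorem 10** (same problem, $d=2$). For every fixed rational $\alpha$, the limiting response of the largest minimizer is continuous.

### 1.4 Related work

TV-penalized likelihood has been used for density estimation in [9, 10]. It is known that the continuum total variation does not control point values when $d\ge2$, see for instance [11]. Discontinuous dependence on the parameter is known for the $L^1$-TV model [12], where it is a deterministic geometric effect. The threshold found here comes from the granularity of the counts: for $T=I$, constant noise-free data are reproduced exactly. The capacity term behind Theorem 2 is analogous to the "strange term" of Cioranescu and Murat [13] and to limits of obstacle problems for the area functional [14].

For anisotropic TV, the level sets of a minimizer solve binary problems [15]. With random data these are ground states of a random field Ising model, for which Imry and Ma [16] predicted the role of the dimension. Long-range order for $d\ge3$ was proved in [17–19] and extended in [20]. Those theorems assume a symmetry exchanging the phases. Our problem has none, so we give a direct proof. It borrows the removal of small droplets scale by scale from [17, 18], the coarse-graining of contours from [21, 22], a lattice animal count from [23], and the idea of balancing truncated energies from Pirogov–Sinai theory [24]. The proof for $d=2$ adapts the argument of Aizenman and Wehr [25], with a change of measure as in [26].

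### 1.5 Outline of the paper

Section 2 treats the low-count limit, and Section 3 treats denoising at fixed $\alpha$. Consequences and limitations are discussed in Section 4. Auxiliary lemmas are proved in the appendices.

## 2 Hard thresholding in the low-count limit

### 2.1 Capacity of a detector response

**Definition 1** The capacity of a finitely supported probability vector $k$ is

$$\kappa(k)=\inf\{TV(w):\ w\ge0\text{ finitely supported on }\mathbb Z^d,\ \langle k,w\rangle=1\}.$$

Since $TV(w)\ge\max w$, we have $\kappa(k)\ge1$. The next lemma localizes the definition with almost no loss in the constant. It is proved in Appendix A.

**Lemma 1** *(i) The capacity of a single voxel is $d+\sqrt d$ for isotropic TV and $2d$ for anisotropic TV.*

*(ii) Given $k$ and $\delta\in(0,1)$, there is $C_\delta$ such that, for all large $L$, every cube $B\ni0$ of side $L$ and every function $v$,*

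$$\kappa(k)\big(\langle k,v\rangle-v_B\big)\le\sum_{\|z\|\le4L}\min\{1+\delta,\ C_\delta\|z\|^{1-d}\}\,|\nabla v(z)|.$$

Put $\kappa_\theta=\kappa(k_\theta)$ and $\bar\kappa=\sum_\theta\pi_\theta\kappa_\theta$. For $b,t\ge0$ define

$$g_\theta(t)=\max_{a\ge0}\{\log(t+a)-\kappa_\theta a\},\qquad\Phi(b,t)=t-b\sum_\theta\pi_\theta g_\theta(t).\tag{4}$$

The maximum is attained at $a=(1/\kappa_\theta-t)_+$, and $g_\theta'(t)=\min\{\kappa_\theta,1/t\}$. The set $\Psi(b)=\arg\min_{t\ge0}\Phi(b,t)$ is therefore

- $\{0\}$ if $b<1/\bar\kappa$;
- the interval $[0,1/\max_\theta\kappa_\theta]$ if $b=1/\bar\kappa$;
- the unique solution $t$ of $b\sum_\theta\pi_\theta\min\{\kappa_\theta,1/t\}=1$ if $b>1/\bar\kappa$.

In the last case, $t=b$ as soon as $b\ge1/\min_\theta\kappa_\theta$.

### 2.2 The limit of the minimizers

We identify an image with a step function on $[0,1]^d$ whose cells have side $1/N$.

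**Theorem 2** *Fix a local system and either total variation. Let $N\to\infty$, with $\alpha\to\infty$ and $\alpha/N\to0$. Suppose that the functions $\alpha\lambda$ are uniformly bounded and converge in $L^1$ to $f$. Then, for any choice of minimizers $u$ of $F$,*

$$\int_{[0,1]^d}\mathrm{dist}\big(\alpha u,\Psi(f)\big)\longrightarrow0\quad\text{in probability}.$$

*In particular, if all responses have the same capacity $\kappa$ and $\{f=1/\kappa\}$ has measure zero, then*

$$\alpha u\longrightarrow f\,\mathbf 1_{\{f>1/\kappa\}}\quad\text{in }L^1,\text{ in probability}.$$

*Proof* Put $v=\alpha u$ and $n=J/\alpha$. Up to an additive constant, $F(u)$ equals

$$\mathcal E(v)=\alpha^{-1}\sum_xv_x-\sum_iy_i\log\langle k_i,v\rangle+TV(v).$$

With probability tending to one we have $\sum y_i\le Cn$. Then (2) gives

$$\int v\le C,\qquad TV(v)\le Cn.\tag{5}$$

Fix $\delta\in(0,1)$. Below, $o(\cdot)$ is understood in probability.

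*Step 1: most photons are well separated.* Let $L=\lceil\alpha^{5/(4d)}\rceil$ and $D=\alpha^{3/(4d)}$. Cover all but a fraction $O(L/N)$ of $\Omega$ by disjoint cubes $B$ of side $L$, at distance more than $5L$ from the complement of $\Omega$. We view $y_{(x,\theta)}$ as a number of photons of type $\theta$ located at $x$. A photon is *good* if it lies in one of the cubes, has no other photon within distance $D$, and has at most $\alpha^{1/3}$ others within distance $8L$. Otherwise it is *bad*.

Seen from a given photon, the others are still Poisson distributed. Their expected numbers within distances $D$ and $8L$ are $O(\alpha^{-1/4})$ and $O(\alpha^{1/4})$. By Markov's inequality, the expected number of bad photons is $O(n\alpha^{-1/12})$.

Let $f_\theta$ equal, on each cube $B$, $\alpha L^{-d}$ times the number of good photons of type $\theta$ in $B$, and let it vanish outside the cubes. The number of all photons of type $\theta$ in $B$ is Poisson with mean $\pi_\theta L^d\alpha^{-1}(\alpha\lambda_B+O(1/L))$. Since $L^d/\alpha\to\infty$ and $L/N\to0$, we get $\mathbb E\int|f_\theta-\pi_\theta f|\to0$. As $\mathbb E\int f_\theta^4$ is bounded, it follows that

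$$\|f_\theta-\pi_\theta f\|_{L^2}=o(1).\tag{6}$$

*Step 2: lower bound.* Apply Lemma 1(ii) around each good photon, with the cube $B$ that contains it. A voxel $z$ has at most $\alpha^{1/3}+1$ good photons within distance $4L$, and at most one within distance $D/2$. Since $D^{d-1}\ge\alpha^{3/8}$, the total weight of $|\nabla v(z)|$ is eventually at most $1+2\delta$. Hence

$$\sum_{\text{good}}\kappa_\theta\big(\langle k_i,v\rangle-v_B\big)_+\le(1+2\delta)\,TV(v).$$

By (4), $\log\langle k_i,v\rangle\le g_\theta(v_B)+\kappa_\theta(\langle k_i,v\rangle-v_B)_+$ for every good photon.

For detectors containing bad photons we use $y\log t\le y\log(\alpha^2y)+t/\alpha^2$. The sum $\sum y_i\log y_i$ is at most $\sum y_i(y_i-1)$, whose mean is $O(n/\alpha)$. By Step 1 and (5), these detectors contribute at most $o(n)$ to $\sum y_i\log\langle k_i,v\rangle$.

Let $\hat v$ equal $v_B$ on each cube $B$ and $v$ elsewhere. We have shown that

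$$\mathcal E(v)/n\ge\int v-\sum_\theta\int f_\theta\,g_\theta(\hat v)-C\delta-o(1).$$

Since $|g_\theta(t)|\le C(1+\sqrt t)$, (5) and (6) allow us to replace $f_\theta$ by $\pi_\theta f$. By (3) and (5), $\int|\hat v-v|\le CL/\alpha\to0$. As $g_\theta$ is Lipschitz,

$$\mathcal E(v)/n\ge\int\Phi(f,v)-C\delta-o(1).\tag{7}$$

*Step 3: upper bound.* Approximating $\min\Psi(f)$ in $L^1$, choose a positive Lipschitz function $w$ on $[0,1]^d$ with $\int\Phi(f,w)\le\int\min\Phi(f,\cdot)+\delta$. Choose $w_\theta$ admissible in Definition 1 for $k_\theta$, with $TV(w_\theta)\le\kappa_\theta+\delta$. Define

$$v'=w(\cdot/N)+\sum_{\text{good }(x,\theta)}\big(1/\kappa_\theta-w(x/N)\big)_+\,w_\theta(\cdot-x).$$

The first term has total variation $O(J/N)=o(n)$. Each bad photon contributes at most $C_\delta$ to $\mathcal E(v')$. Each good photon, together with its bump, contributes at most $-g_\theta(w(x/N))+\delta+C_\delta/\alpha$. By (6),

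$$\mathcal E(v')/n\le\int\min\Phi(f,\cdot)+C\delta+o(1).\tag{8}$$

*Step 4: conclusion.* We have $\mathcal E(v)\le\mathcal E(v')$ and $\delta$ is arbitrary. By (7) and (8), the nonnegative function $\zeta=\Phi(f,v)-\min\Phi(f,\cdot)$ has integral $o(1)$. At any point where $\zeta\to0$ we have $\mathrm{dist}(v,\Psi(f))\to0$. Moreover $\mathrm{dist}(v,\Psi(f))\le C+2\zeta$, because $\partial_t\Phi(f,t)\ge1/2$ for $t\ge2\|f\|_\infty$. The theorem follows by extracting almost everywhere convergent subsequences and using dominated convergence. □

## 3 Poisson TV-denoising at fixed regularization

In this section $T=I$, the total variation is anisotropic, and $\lambda\equiv\mu>0$. We extend $y$ to an i.i.d. field on $\mathbb Z^d$ and put

$$\varepsilon=1/\alpha,\qquad X=\{x:y_x\ge1\},\qquad p=1-e^{-\mu}.$$

Thus $X$ is a Bernoulli set of density $p$. By (2), the mean intensity of a minimizer satisfies $\mathbb E\,u_\Omega\le\mu$. Constants now depend only on $d$.

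### 3.1 Level sets and hulls

Let $P(A)$ be the number of edges with exactly one end in $A$, and $P_\Omega(A)$ the number of these that lie in $\Omega$. Both are submodular:

$$P(A\cup B)+P(A\cap B)\le P(A)+P(B).$$

This gives the standard *comparison principle*. If $h'\le h$, and if $A$ and $A'$ minimize $P+h$ and $P+h'$ among the subsets of a finite set, then so do $A\cap A'$ and $A\cup A'$ respectively. In particular there are a smallest and a largest minimizer, and both grow when $h$ decreases.

**Definition 2** An *$\varepsilon$-hull* of $X$ is a minimizer of $W_\varepsilon(A)=P_\Omega(A)+\varepsilon|A|$ under the constraint $X\cap\Omega\subset A\subset\Omega$.

The following lemma is an instance of the level set method of [15]. Its proof is in Appendix B.

**Lemma 3** *(i) $F$ has a largest minimizer $u$. For every $t>0$, the set $\{u\ge t\}$ is the largest minimizer of $W_\varepsilon(A)-\varepsilon y(A)/t$.*

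*(ii) There are a smallest and a largest $\varepsilon$-hull, both increasing in $X$. Every minimizer of $F$ is at least $(1+2d\alpha)^{-1}$ on the smallest hull and vanishes outside the largest.*

### 3.2 Droplets

We look for a density $p$ at which a nearly empty set and a nearly full set are both almost optimal in Definition 2. Let $\varepsilon<1$ and $K=2d+1$, and put

$$h=\varepsilon-K\mathbf 1_X,\qquad H^\sigma(B)=P(B)+\sigma h(B),\quad\sigma=\pm.$$

**Definition 3** A finite set $B\subset\mathbb Z^d$ is a *$\sigma$-droplet* if $H^\sigma(B)<H^\sigma(B')$ for every $B'\subsetneq B$.

A $+$droplet is worth adding to an empty background, and a $-$droplet is worth removing from a full one. The only one-point droplets are the points of $X$, and their sign is $+$. The next two lemmas are proved in Appendix C.

**Lemma 4** *The smallest minimizer of $H^\sigma$ among the subsets of a finite set $V$ is a $\sigma$-droplet, and it contains all $\sigma$-droplets in $V$. Finite unions and connected components of $\sigma$-droplets are $\sigma$-droplets. Droplets of opposite signs are disjoint.*

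Until the end of Section 3.3, the scales $r,s,\rho,R$ are *dyadic*, that is, they belong to $\{1,2,4,\dots\}$. Let $U_r^\sigma$ be the union of the $\sigma$-droplets of diameter less than $r$, and let $G_r=\mathbb Z^d\setminus(U_r^+\cup U_r^-)$. Removing these droplets leaves the effective field

$$h_r(x)=\mathbf 1_{G_r}(x)\Big(\varepsilon-\#\{\text{neighbours of }x\text{ in }U_r^+\}+\#\{\text{neighbours of }x\text{ in }U_r^-\}\Big),$$

which satisfies $|h_r|\le K$. Let $P_r(B)$ count the boundary edges of $B$ with both ends in $G_r$, and put

$$\gamma_r(B)=P_r(B)-|h_r(B)|.$$

Finally, let $Z_r$ be the union of the connected droplets with diameter in $[r,2r)$, and set

$$q_r=\mathbb P(0\in Z_r),\qquad a_r=\mathbb E\,h_r(0).$$

We have $G_r\setminus G_{2r}\subset Z_r$. Both $\mathbf 1_{Z_r}(x)$ and $h_{2r}(x)$ depend only on $X$ within distance $2r$ of $x$, so each $a_r$ is a polynomial in $p$. Also $h_{2r}(x)=h_r(x)$ unless $x$ or one of its neighbours lies in $Z_r$. Hence

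$$a_1=(1-p)(\varepsilon-2dp),\qquad|a_{2r}-a_r|\le2K^2q_r.\tag{9}$$

**Lemma 5** *(i) Every droplet $S$ satisfies $\gamma_\rho(S)\le0$ for every $\rho$.*

*(ii) Let $4\rho\le r$. If $\Lambda$ has diameter less than $r/2$ and avoids $Z_s$ for all $\rho\le s<r$, then $\gamma_\rho(\Lambda)\ge0$.*

### 3.3 The critical density

Assume $d\ge3$. A finite nonempty set $\Lambda$ is *solid* if both it and its complement are connected. Let $\Gamma(\Lambda)$ be the set of endpoints of its boundary edges. For solid $\Lambda$, the set $\Gamma(\Lambda)$ is $*$-connected, meaning connected by steps of sup-norm one ([27, Lemma 2.1], [28]). Counting boundary edges along coordinate lines gives, for every finite connected $\Lambda$,

$$2(\mathrm{diam}\,\Lambda+1)\le P(\Lambda),\qquad|\Lambda|\le\tfrac12(\mathrm{diam}\,\Lambda+1)P(\Lambda).\tag{10}$$

Put $m=12d(d+1)$. The next lemma is the only place where $d\ge3$ is essential. Its proof is in Appendix D.

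**Lemma 6** *There are $t_*$ and $c_0>0$ with the following property. Let $t\ge t_*$ be dyadic. Let $\xi$ be a stationary field such that $|\xi|\le1$, $\mathbb P(\xi_0\ne0)\le t^{-m}$, and $\xi_x$ is determined by $X$ within distance $t$ of $x$. Let $n\ge t^m$. Then, with probability at least $1-\exp(-n^{c_0})$, every solid $\Lambda$ with $P(\Lambda)=n$ and $0\in\Gamma(\Lambda)$ satisfies*

$$\Big|\sum_{x\in\Lambda}(\xi_x-\mathbb E\xi_0)\Big|+\sum_{x\in\Gamma(\Lambda)}|\xi_x|\le n/t.$$

We now show that large droplets are rare as long as the effective field is nearly centred. Put

$$M=8dm(d+1),\qquad b_r=\varepsilon^{3/2}r^{-M}.$$

**Lemma 7** *There is $\varepsilon_0>0$ such that the following holds for $p\le\varepsilon\le\varepsilon_0$. If $|a_r|\le4K^2b_r$ for all $r\le R$, then $q_r\le b_r$ for all $r\le R$.*

*Proof* By induction we may assume $q_s\le b_s$ for all $s<R$.

Suppose first that $R^{M+2d}\le\varepsilon^{-1/4}$. Let $B$ be connected, with diameter in $[R,2R)$. By (10), $H^-(B)\ge(1-\varepsilon R)P(B)>0$, so $B$ is not a $-$droplet. If $|B\cap X|\le1$, then $H^+(B)\ge H^+(B\cap X)$, so $B$ is not a $+$droplet. Thus $0\in Z_R$ requires two points of $X$ at distance less than $2R$ from $0$. It follows that $q_R\le(4R)^{2d}\varepsilon^2\le b_R$ for small $\varepsilon_0$.

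In the remaining case, $R$ is as large as we wish once $\varepsilon_0$ is small. Fix a dyadic $t_0\ge\max\{t_*,36K\}$. Let $r$ and $\rho$ be the largest dyadic numbers not exceeding $R^{1/(4d)}$ and $R^{1/(8dm)}$ respectively. Then

$$(t_0\rho)^m\le r,\qquad b_\rho\le R^{-d-1}.$$

Let $Q=\{x:\|x\|\le2R\}$.

*Large solid sets.* Apply Lemma 6 with $t=t_0$ to the fields $\mathbf 1_X$ and $(h_1-\varepsilon)/(2K)$. For each $s<\rho$, apply it with $t=t_0s$ to $\mathbf 1_{Z_s}$ and $(h_{2s}-h_s)/(2K)$. These fields are nonzero with probability at most $K\varepsilon$ and $Kb_s$ respectively, which is below $t^{-m}$ for small $\varepsilon_0$.

Take a union bound over these fields, over $n\ge r$, and over the position of one point of $\Gamma(\Lambda)$. Recall that the complement of $G_\rho$ lies in $X\cup\bigcup_{s<\rho}Z_s$. Outside an event of probability $\exp(-R^c)$, every solid $\Lambda\subset Q$ with $n=P(\Lambda)\ge r$ then satisfies

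$$n-P_\rho(\Lambda)\le2d\,|\Gamma(\Lambda)\setminus G_\rho|\le3Kn/t_0,\qquad\big|h_\rho(\Lambda)-a_\rho|\Lambda|\big|\le6Kn/t_0.$$

By (10) and the hypothesis, $|a_\rho||\Lambda|\le12K^2R^{-d}n\le n/4$. Therefore

$$\gamma_\rho(\Lambda)\ge P(\Lambda)/2.\tag{11}$$

*Droplets of intermediate size.* Let $Z=Q\cap\bigcup_{\rho\le s<r}Z_s$. Each point belongs to $Z$ with probability at most $2R^{-d-1}$. These events are independent for points at mutual distances greater than $2r$. Hence $Z$ contains $\lceil\sqrt R\rceil$ such points with probability at most $(C/R)^{\sqrt R}$. Outside this event, $Z$ is covered by at most $\sqrt R$ balls of radius $2r$.

*Conclusion.* Suppose that neither exceptional event occurs, and let $S\ni0$ be a connected droplet with diameter in $[R,2R)$. Let $\Lambda_1,\Lambda_2,\dots$ be the finite components of its complement, and let $\Lambda_0=S\cup\bigcup_{j\ge1}\Lambda_j$. All these sets are solid and lie in $Q$. Their boundary edges partition those of $S$, and $\mathbf 1_S=\mathbf 1_{\Lambda_0}-\sum_{j\ge1}\mathbf 1_{\Lambda_j}$. Thus

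$$\gamma_\rho(S)\ge\sum_{j\ge0}\gamma_\rho(\Lambda_j).$$

By (10) and (11), the term $j=0$ is at least $R$. By (10), (11) and Lemma 5(ii), another term can be negative only if $\Lambda_j$ has diameter less than $r/2$ and meets $Z$. Such sets are disjoint, so their total volume is at most $\sqrt R\,(7r)^d\le7^dR^{3/4}$. Hence

$$\gamma_\rho(S)\ge R-7^dKR^{3/4}>0,$$

which contradicts Lemma 5(i). We conclude that $q_R\le\exp(-R^c)+(C/R)^{\sqrt R}$. This is at most $b_R$, because $\varepsilon\ge R^{-4(M+2d)}$ and $R$ is large. □

**Lemma 8** *After decreasing $\varepsilon_0$, there is for each $\varepsilon\le\varepsilon_0$ a density $p_c(\varepsilon)=\varepsilon/(2d)+O(\varepsilon^{3/2})$ with the following properties.*

*(i) At $p=p_c(\varepsilon)$, there are sets $A_0,A_1$ between $X\cap\Omega$ and $\Omega$, determined by $X$, which attain the minimum in Definition 2 up to $CN^{d-1}$. The isolated points of $A_0$ belong to $X$. The expected number of its other points, and $\mathbb E|\Omega\setminus A_1|$, are at most $2\varepsilon^{3/2}J$.*

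*(ii) If $\varepsilon'<\varepsilon''\le\varepsilon_0$, then $p_c(\varepsilon'')-p_c(\varepsilon')\le\varepsilon''-\varepsilon'$.*

*Proof* (i) We construct nested closed intervals $I_1\supset I_2\supset I_4\supset\cdots$ in $[0,\varepsilon]$. We require that $|a_r|\le4K^2b_r$ for $p\in I_r$, and that $a_r$ takes the two values $\pm4K^2b_r$ at the endpoints. The formula for $a_1$ gives $I_1$.

On $I_r$, Lemma 7 and (9) give $|a_{2r}-a_r|\le2K^2b_r$. At the endpoints of $I_r$, the values of $a_{2r}$ therefore have opposite signs and modulus at least $2K^2b_r\ge4K^2b_{2r}$. By continuity, $I_{2r}$ exists.

Choose $p_c\in\bigcap_rI_r$. The bound on $a_1$ gives the asymptotics of $p_c$, and Lemma 7 gives

$$\mathbb P\Big(0\in\bigcup_rZ_r\Big)\le2\varepsilon^{3/2}.$$

Let $A_0$ and $\Omega\setminus A_1$ be the smallest minimizers of $H^+$ and $H^-$ among the subsets of $\Omega$. By Lemma 4, both $A_0$ and $A_1$ contain $X\cap\Omega$. For $X\cap\Omega\subset A\subset\Omega$, each of $H^+(A)$ and $H^-(\Omega\setminus A)$ equals $W_\varepsilon(A)$ up to a term independent of $A$ and an error $O(N^{d-1})$. This proves near-optimality. The components of $A_0$ and $\Omega\setminus A_1$ are droplets, so each is a single point of $X$ or lies in $\bigcup_rZ_r$. This proves the remaining claims.

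(ii) Write $p'=p_c(\varepsilon')$ and $p''=p_c(\varepsilon'')$. We may assume $p'<p''$. Couple the Bernoulli sets by independent thinning, so that $X'\subset X''$. Let $e'$ and $e''$ be the expected minima in Definition 2 for $(X',\varepsilon')$ and $(X'',\varepsilon'')$, divided by $J$.

Add the points of $X''\cap\Omega$ to $A_1(X')$. Given $X'$, each missing point is added with probability at most $2(p''-p')$ and costs at most $K$. Thus

$$e''\le e'+(\varepsilon''-\varepsilon')+4K\varepsilon_0^{3/2}(p''-p')+C/N.$$

Conversely, remove from $A_0(X'')$ its isolated points that are not in $X'$. On average there are at least $p''J/2$ isolated points. Given $X''$, each is removed with probability $(p''-p')/p''$, and its removal saves at least $d$. Thus

$$e'\le e''-\tfrac d2(p''-p')+C/N.$$

Add the two inequalities and let $N\to\infty$. The claim follows once $d/2-4K\varepsilon_0^{3/2}\ge1$. □

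### 3.4 A jump in dimension three and higher

Let $\phi(u)$ be the fraction of the voxels of $\Omega$ at which $u>0$.

**Theorem 9** *Consider anisotropic denoising of a uniform dose $\mu$ in dimension $d\ge3$. There are $\alpha_0$ and $C$, depending only on $d$, such that for every $\alpha>\alpha_0$ there is a dose $\mu_c$ with*

$$|2d\alpha\mu_c-1|\le C\alpha^{-1/2}$$

*and with the following properties, for any choice of minimizers $u$ of $F$.*

*(i) If $\mu<\mu_c$, then*

$$\limsup_{N\to\infty}\mathbb E\,u_\Omega\le C\alpha^{-1/2}\mu_c,\qquad\limsup_{N\to\infty}\mathbb E\,\phi(u)\le C\alpha^{-1}.$$

*(ii) If $\mu>\mu_c$, then*

$$\liminf_{N\to\infty}\mathbb E\,u_\Omega\ge(1-C\alpha^{-1/2})\mu_c,\qquad\liminf_{N\to\infty}\mathbb E\,\phi(u)\ge1-C\alpha^{-3/2}.$$

*Proof* Take $\alpha_0=2/\varepsilon_0$ and $\mu_c=-\log(1-p_c(\varepsilon))$. The estimate of $\mu_c$ follows from Lemma 8.

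(i) By Lemma 8(ii), there is $\varepsilon'<\varepsilon$ with $p_c(\varepsilon')>p$. Let $X'\supset X$ be a Bernoulli set of density $p_c(\varepsilon')$. Let $A$ be its largest $\varepsilon$-hull, and let $A_0$ be given by Lemma 8(i) for $(X',\varepsilon')$. Adding the inequalities

$$W_\varepsilon(A)\le W_\varepsilon(A_0),\qquad W_{\varepsilon'}(A_0)\le W_{\varepsilon'}(A)+CN^{d-1}$$

gives $(\varepsilon-\varepsilon')(|A|-|A_0|)\le CN^{d-1}$. Hence $\mathbb E|A\setminus X'|\le(2\varepsilon^{3/2}+o(1))J$. By Lemma 3 the support of $u$ lies in $A$, which proves the bound on $\phi$.

Let $S$ be the set of non-isolated points of the support of $u$. Such a point lies in $A\setminus X'$, or is adjacent to $A\setminus X'$, or belongs to a pair of adjacent points of $X'$. Therefore $\mathbb E|S|\le(C\varepsilon^{3/2}+o(1))J$.

The scaling argument that proves (2) applies separately to each connected component of the support. It gives $u_x\le y_x/(1+d\alpha)$ at isolated points, and

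$$u(S)\le y(S)\le|S|+\sum_{x\in\Omega}y_x(y_x-1).$$

Thus $\limsup\mathbb E\,u_\Omega\le\varepsilon\mu+C\varepsilon^{3/2}+\mu^2\le C\varepsilon^{3/2}$, as required.

(ii) By Lemma 8(ii), there is $\varepsilon''\in(\varepsilon,2\varepsilon)$ with $p_c(\varepsilon'')<p$. Let $X''\subset X$ be a Bernoulli set of density $p_c(\varepsilon'')$, and let $A$ be its smallest $\varepsilon$-hull. The same comparison, now with the set $A_1$ for $(X'',\varepsilon'')$, gives $(\varepsilon''-\varepsilon)(|A_1|-|A|)\le CN^{d-1}$. Hence $\mathbb E|A|\ge(1-C\varepsilon^{3/2}-o(1))J$. By Lemma 3, on $A$ we have

$$u\ge(1+2d\alpha)^{-1}\ge(1-C\alpha^{-1/2})\mu_c.\qquad\square$$

**Remark 1** Since $\mathbb E\,u_\Omega\le\mu$, a jump at $\mu_c$ cannot exceed $\mu_c$. The jump in Theorem 9 is thus asymptotically as large as possible.

### 3.5 Continuity in dimension two

**Theorem 10** *Consider anisotropic denoising of a uniform dose $\mu$ in dimension two, with $\alpha>0$ rational. Let $u$ be the largest minimizer of $F$. Then $\lim_{N\to\infty}\mathbb E\,u_\Omega$ exists and is a continuous function of $\mu\in(0,\infty)$.*

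*Proof* Fix a rational $t>0$, and let $b$ be a common denominator of $\varepsilon$ and $\varepsilon/t$. For an integer $R$, let $Q_R=\{x:\|x\|\le R\}$ and $L=2R+1$. Let $\nu_x$ count the neighbours of $x$ outside $Q_R$. Define

$$E_R^\pm=\min_{A\subset Q_R}\big\{P_{Q_R}(A)+\varepsilon|A|-\varepsilon y(A)/t\mp\nu(A)\big\},$$

and let $A_R^\pm$ be the largest minimizers. They correspond to a full and an empty exterior. By the comparison principle, the largest minimizer in a larger box, with any boundary condition, lies between $A_R^-$ and $A_R^+$ on $Q_R$. So $\mathbb P(0\in A_R^-)$ increases with $R$ and $\mathbb P(0\in A_R^+)$ decreases. We claim that the limit $\beta$ of their difference is zero.

The difference $\Delta=E_R^--E_R^+$ lies in $[0,8L]$. When $y_x$ increases continuously, $E_R^\pm$ decreases at rate $(\varepsilon/t)\mathbf 1_{A_R^\pm}(x)$. Hence $\Delta$ is nondecreasing in each $y_x$.

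Suppose that $x\in A_R^+\setminus A_R^-$, and add one count at $x$. Then $E_R^+$ decreases by $\varepsilon/t$. All energies are multiples of $1/b$, and no minimizer for $E_R^-$ contains $x$. So $E_R^-$ decreases by at most $\varepsilon/t-1/b$. Differentiating the Poisson weights, we obtain

$$\frac{d}{d\mu}\mathbb E_\mu\Delta=\sum_{x\in Q_R}\mathbb E_\mu\big[\Delta(y+\mathbf 1_{\{x\}})-\Delta(y)\big]\ge\frac1b\,\mathbb E_\mu|A_R^+\setminus A_R^-|.\tag{12}$$

Consider the points $x$ at which the two boundary conditions disagree for every box centred at $x$. They form a stationary ergodic set of density $\beta$, whose intersection with $Q_R$ lies in $A_R^+\setminus A_R^-$. By the ergodic theorem, the event

$$\mathcal B_R=\{|A_R^+\setminus A_R^-|<\beta L^2/2\}$$

has $\mathbb P_\mu$-probability tending to zero.

Fix $a>0$ and let $\mu'\in[\mu,\mu+a/L]$. On $Q_R$, the density of $\mathbb P_{\mu'}$ with respect to $\mathbb P_\mu$ has second moment $\exp(L^2(\mu'-\mu)^2/\mu)\le e^{a^2/\mu}$. By the Cauchy–Schwarz inequality, $\mathbb P_{\mu'}(\mathcal B_R)\to0$ uniformly in $\mu'$. Integrating (12) over this interval gives, for large $R$,

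$$8L\ge\frac aL\cdot\frac{\beta L^2}{4b}.$$

Since $a$ is arbitrary, $\beta=0$.

The common limit $\vartheta(t,\mu)$ of $\mathbb P_\mu(0\in A_R^\pm)$ is both an increasing and a decreasing limit of continuous functions of $\mu$. It is therefore continuous. By Lemma 3(i) and the comparison above,

$$\vartheta_N(t,\mu):=J^{-1}\mathbb E|\{u\ge t\}|\longrightarrow\vartheta(t,\mu).$$

For every real $t>0$, comparing $A=\{u\ge t\}$ with the empty set gives $t|A|\le y(A)$, and hence $t^2|A|\le\sum_\Omega y_x^2$. So $\vartheta_N$ is nonincreasing in $t$ and at most $\min\{1,(\mu+\mu^2)/t^2\}$. Since $\mathbb E\,u_\Omega=\int_0^\infty\vartheta_N\,dt$, for every integer $k\ge1$ we have

$$\Big|\mathbb E\,u_\Omega-\frac1k\sum_{j=1}^{k^2}\vartheta_N(j/k,\mu)\Big|\le\frac{1+\mu+\mu^2}k.$$

Thus $\mathbb E\,u_\Omega$ converges, and its limit is a locally uniform limit of continuous functions of $\mu$. □

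## 4 Discussions

Theorem 2 describes a bias that the continuum model does not show. For isotropic denoising in the low-count regime, regions with fewer than about $1/((2+\sqrt2)\alpha)$ counts per pixel are erased in the plane. In space the threshold is $1/((3+\sqrt3)\alpha)$ counts per voxel. The size of the region does not help. The threshold decreases with $\alpha$, so this loss of activity is caused by too little regularization.

The results also bear on the dual formula (1). For denoising, the optimality conditions imply $u\,(1+\alpha\,\mathrm{div}\,\varphi)=y$. Above the threshold of Theorem 2, most voxels satisfy $y_x=0<u_x$. At each of them the denominator in (1) vanishes, for every dual solution. A method that evaluates (1) with a positive denominator therefore cannot represent the solution in this regime.

The algorithms of [7] pass from two to three dimensions with a change of constants. Theorems 9 and 10 show that, for anisotropic TV, the minimizers behave differently in the two cases.

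Several questions remain open. Theorem 2 requires responses of fixed size, and so does not cover line integrals across the whole image. Theorems 9 and 10 rely on the coarea formula, and we do not know whether isotropic TV has an exact jump at fixed $\alpha$. The rationality of $\alpha$ is used only for the energy gap in (12), but we have not removed it. The constant $\alpha_0$ given by the proof is very large, and we report no numerical experiments on the effect at moderate $\alpha$.

## 5 Conclusions

For local systems at low counts, TV-penalized Poisson likelihood has a detection threshold, determined by the regularization parameter and the capacities of the detector responses. For anisotropic denoising of a uniform source with fixed large $\alpha$, this threshold is a true discontinuity of the recovered activity when $d\ge3$. In the plane, with rational $\alpha$, the activity recovered by the largest minimizer depends continuously on the dose.

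## Appendix A: Proof of Lemma 1

(i) The stated values are the total variations of a unit spike. Conversely, let $w$ be finitely supported with $w_0=1$, and let $e_1,\dots,e_d$ be the coordinate vectors. On each negative half-axis, $\sum_{n\ge1}|\nabla w(-ne_l)|\ge1$. Let $\tau=d^{-1/2}$ for isotropic TV and $\tau=1$ for anisotropic TV. The origin and the positive half-axes contribute at least

$$\tau\sum_{l=1}^d\sum_{n\ge0}|w_{(n+1)e_l}-w_{ne_l}|\ge\tau d.$$

Hence $TV(w)\ge d+\tau d$.

(ii) Taking positive parts shows that $\kappa(k)\langle k,w\rangle\le TV(w)$ for every finitely supported $w$, of any sign.

Let $S_j=\{2^j\le\|z\|\le2^{j+2}\}$, $c_j=v_{S_j}$ and $V_j=\sum_{S_j}|\nabla v|$. As $d\ge2$, the shell $S_j$ is a union of $2d$ boxes linked by overlaps of volume comparable to $|S_j|$. Consecutive shells overlap in the same way. Hence (3) gives

$$\sum_{S_j}|v-c_j|\le C2^jV_j,\qquad|c_j-c_{j+1}|\le C2^{j(1-d)}(V_j+V_{j+1}).$$

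Choose $n\ge1$ such that $k$ is supported in $\{\|z\|\le2^n\}$, and let $n\le j<2n$. Take a $2^{-j}$-Lipschitz cutoff $0\le\chi\le1$ which equals one for $\|z\|\le2^{j+1}$ and zero for $\|z\|\ge3\cdot2^j$. The choice $w=\chi(v-c_j)$ yields

$$\kappa(k)\big(\langle k,v\rangle-c_j\big)\le\sum_{\|z\|\le2^{j+2}}|\nabla v(z)|+CV_j.$$

Let $L\ge2^{2n}$, and define $j_*$ by $2^{j_*}\le L<2^{j_*+1}$. Sum the differences of the shell means from $j$ to $j_*$, and compare $c_{j_*}$ with $v_B$ by applying (3) on $\{\|z\|\le4L\}$. This gives

$$|c_j-v_B|\le C\sum_{\|z\|\le4L}\max\{2^n,\|z\|\}^{1-d}|\nabla v(z)|.$$

Combine the last two inequalities and average over $n\le j<2n$. Each $z$ lies in at most three shells, so the resulting weight of $|\nabla v(z)|$ is at most

$$(1+C/n)\mathbf 1_{\{\|z\|\le2^{2n+1}\}}+C\max\{2^n,\|z\|\}^{1-d},$$

with $C$ independent of $n$. It remains to take $n$ large. □

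## Appendix B: Proof of Lemma 3

Put $W^t(A)=W_\varepsilon(A)-\varepsilon y(A)/t$. If $u$ and $v$ are nonnegative, and positive on $X\cap\Omega$, the coarea formula gives

$$F(u)-F(v)=\alpha\int_0^\infty\big[W^t(\{u\ge t\})-W^t(\{v\ge t\})\big]\,dt.\tag{B1}$$

For $t<(1+2d\alpha)^{-1}$, adding a missing point of $X\cap\Omega$ to a set changes $W^t$ by at most $2d+\varepsilon-\varepsilon/t<0$. For such $t$, the minimizers of $W^t$ are therefore exactly the $\varepsilon$-hulls. The comparison principle, applied with $y=\mathbf 1_X$, gives the first claim of (ii).

Let $A_t$ be the largest minimizer of $W^t$. It decreases with $t$ and is empty for large $t$. The set $\bigcap_{t'<t}A_{t'}$ minimizes $W^t$ and contains $A_t$, so it equals $A_t$. Hence there is a function $v\ge0$ with $\{v\ge t\}=A_t$ for all $t>0$, and it is positive on $X\cap\Omega$.

By (B1), $v$ minimizes $F$. Moreover, the level set $\{u\ge t\}$ of any other minimizer $u$ minimizes $W^t$ for almost every $t$. This gives $u\le v$, which is (i). Applied to $t<(1+2d\alpha)^{-1}$, it gives the rest of (ii). □

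## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4* If $B$ is a $\sigma$-droplet and $A$ is finite, submodularity gives

$$H^\sigma(A\cup B)-H^\sigma(A)\le H^\sigma(B)-H^\sigma(A\cap B)\le0,\tag{C1}$$

with strict inequality unless $B\subset A$. The smallest minimizer in $V$ is a droplet by definition, and by (C1) it contains every $\sigma$-droplet in $V$. Taking for $V$ a finite union of $\sigma$-droplets shows that this union is a $\sigma$-droplet. The claim on components holds because $H^\sigma$ is additive on disjoint non-adjacent sets.

Finally, $P(B\setminus B')+P(B'\setminus B)\le P(B)+P(B')$, as one checks edge by edge. Hence

$$H^+(B\setminus B')+H^-(B'\setminus B)\le H^+(B)+H^-(B').$$

This is impossible if a $+$droplet $B$ meets a $-$droplet $B'$. □

*Proof of Lemma 5* Let $B\subset G_\rho$ and $D\subset U_\rho^\sigma$ be finite, and suppose that $D$ contains all neighbours of $B$ in $U_\rho^\sigma$. Counting edges gives

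$$H^\sigma(D\cup B)-H^\sigma(D)=P_\rho(B)+\sigma h_\rho(B).\tag{C2}$$

Note also that $P_\rho$ and $h_\rho$ are unchanged when a set is intersected with $G_\rho$.

(i) Let $S$ be a $\sigma$-droplet. Take $B=S\cap G_\rho$, and choose $D$ as above with $D\supset S\cap U_\rho^\sigma$. Since $S$ avoids $U_\rho^{-\sigma}$, we have $D\cup B=D\cup S$. By (C1), the quantity (C2) is nonpositive, so $\gamma_\rho(S)\le0$.

(ii) Fix $\sigma$ and take $B=\Lambda\cap G_\rho$. For each neighbour of $B$ in $U_\rho^\sigma$, choose a $\sigma$-droplet of diameter less than $\rho$ containing it. Let $D$ be the union of these droplets. Then $V=D\cup B$ has diameter less than $r/2+2\rho\le r$.

The smallest minimizer of $H^\sigma$ in $V$ is a droplet containing $D$. It contains no point of $B$, since such a point would lie in $G_\rho\setminus G_r\subset\bigcup_{\rho\le s<r}Z_s$. It therefore equals $D$, and (C2) is nonnegative. This holds for both signs, so $\gamma_\rho(\Lambda)\ge0$. □

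## Appendix D: Proof of Lemma 6

For dyadic $\ell$, an $\ell$-cube is a set $\ell z+\{0,\dots,\ell-1\}^d$ with $z\in\mathbb Z^d$. Let $E_\ell$ denote averaging on each $\ell$-cube. Put $\tilde\xi=\xi-\mathbb E\xi_0$ and $\ell_0=t^{12}$. An $\ell_0$-cube is *bad* if $\xi$ does not vanish identically on it. For $\ell>\ell_0$, an $\ell$-cube is *bad* if $|E_{\ell/2}\tilde\xi|>(\ell/2)^{-5/4}$ somewhere in it. Other cubes are *good*.

*Probability of a bad cube.* Split an $\ell$-cube, with $\ell\ge\ell_0$, into residue classes modulo $4t$. Each class consists of $(\ell/4t)^d$ independent variables. By convexity of the exponential, Hoeffding's bound for the mean of one class also holds for the mean of the cube. Since $d\ge3$ and $t\le\ell^{1/12}$,

$$\mathbb P\big(|E_\ell\tilde\xi(x)|>\ell^{-5/4}\big)\le2\exp\big(-\tfrac12(\ell/4t)^d\ell^{-5/2}\big)\le2e^{-c\ell^{1/4}}.\tag{D1}$$

An $\ell_0$-cube is bad with probability at most $\ell_0^dt^{-m}=\ell_0^{-d^2}$. For $t_*$ large, every $\ell$-cube with $\ell\ge\ell_0$ is thus bad with probability at most $\ell^{-d^2}$.

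*Small scales.* Suppose that $L:=\ell^{d+1}\le\sqrt n$. This range contains $\ell_0$. The set $\Gamma=\Gamma(\Lambda)$ is covered by a $*$-path of length at most $4n$ through $0$. The $L$-cubes that meet it therefore form a $*$-connected family of at most $Cn/L$ cubes, containing the cube of the origin. There are at most $e^{Cn/L}$ such families.

For a fixed family, the number $W$ of bad $\ell$-cubes inside it has mean at most $Cn/L$. The $\ell$-cubes split into $2^d$ parity classes, within each of which the events of being bad are independent. Hölder's inequality gives $\mathbb Ee^W\le e^{Cn/L}$. By Markov's inequality and a union bound, outside an event of probability $e^{-n/L}\le e^{-\sqrt n}$, every admissible $\Gamma$ meets at most $Cn\ell^{-d-1}$ bad $\ell$-cubes.

*Large scales.* By (10), $\Lambda$ and $\Gamma$ lie in $[-n,n]^d$. By (D1), outside an event of probability $Cn^d\exp(-cn^{1/(8d+8)})$, no bad $\ell$-cube with $\ell^{d+1}>\sqrt n$ meets this box.

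Take $c_0=1/(10d+10)$. For $t_*$ large, all the exceptional events together have probability at most $\exp(-n^{c_0})$.

*Summation.* Outside these events, $E_\ell\tilde\xi\to0$ on $\Lambda$ as $\ell\to\infty$. On $\Lambda$ we can therefore write

$$\tilde\xi=(\xi-E_{\ell_0}\xi)+\sum_{\ell>\ell_0}(E_{\ell/2}-E_\ell)\tilde\xi.$$

The term of scale $\ell\ge\ell_0$ has sum zero on every $\ell$-cube. It is bounded by $2$ everywhere, and by $C\ell^{-5/4}$ on good cubes. We sum it over $\Lambda$, cube by cube.

A good cube $B$ contributes at most $C\ell^{-5/4}\min\{|B\cap\Lambda|,|B\setminus\Lambda|\}$. By (3) applied to $\mathbf 1_\Lambda$, this is at most $C\ell^{-1/4}$ times the number of boundary edges of $\Lambda$ inside $B$. A bad cube contributes nothing unless it meets $\Gamma$, and then at most $2\ell^d$. Hence

$$|\tilde\xi(\Lambda)|\le Cn\sum_{\ell\ge\ell_0\text{ dyadic}}\big(\ell^{-1/4}+\ell^{-1}\big)\le Cnt^{-3}.$$

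Finally, $\xi$ vanishes on good $\ell_0$-cubes, so $\sum_\Gamma|\xi|\le Cn/\ell_0$. For $t_*$ large, the two bounds add up to at most $n/t$. □
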